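\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\proj}{proj}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\innorm{\langle}{\rangle}

\title{Stationary Points of Policy Gradient with Tree Search:\\ A Short Proof through Greedy Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Policy gradient methods can stall at poor policies when the initial distribution does not cover the state space. Koren et al.\ proved that lookahead removes such traps: the stationary sets of Policy Gradient with Tree Search (PGTS) shrink as the search deepens, and their intersection is the set of policies with maximal return. We give a simpler proof of this theorem. It rests on one inequality, valid for every policy, that compares how far the policy is from greedy at two search depths. The inequality yields the nesting, and its equality case at infinite depth identifies the intersection. The only outside result needed is the convergence of value iteration. As a by-product, in each finite MDP some finite depth already removes all suboptimal stationary policies.
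\end{abstract}

\section{Introduction}

Policy gradient (PG) methods are a basic tool of reinforcement learning. The usual guarantees of global convergence require the learner to visit the states that an optimal policy visits, a requirement measured by a mismatch coefficient \cite{agarwal}. Without such coverage, a policy can be stationary merely because its behavior at unvisited states makes every one-step deviation look unprofitable. Policy iteration has the same difficulty when it updates only the states it encounters \cite{bertsekas}.

Lookahead is a natural remedy. Multi-step versions of policy iteration \cite{efroni} and policy mirror descent \cite{protopapas} have been analyzed with updates at all states. More recently, DeWeese and Qu \cite{deweese} obtained mismatch-free guarantees for a different method, which holds a sampled deterministic policy fixed for $k$ steps. Its critical points are within $O(\gamma^k/(1-\gamma))$ of optimal.

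Policy Gradient with Tree Search (PGTS), due to Kumar et al.\ \cite{kumar}, uses lookahead while updating only visited states. They proved global convergence at infinite depth and conjectured that the stationary sets decrease with depth. Koren et al.\ \cite[Theorem 1]{koren} proved the conjecture and identified the intersection of these sets with the maximizers of the return. Theirs is the only proof we know. It translates stationarity into an optimality equation on the visited states, passes that equation from one depth to the previous one, and translates back. For the intersection it invokes the convergence theorem of \cite{kumar}.

We prove the same theorem by comparing two depths directly. Let $g_m(s)$ be the amount by which a policy $\pi$ falls short of being greedy at state $s$ after a search of depth $m$. We show that every policy satisfies
\[
g_k\le (I-\gamma P^\pi)^{-1}g_m,\qquad 0\le k\le m\le\infty .
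\]
Thus, if a shallow search objects to the policy at some state, every deeper search objects at that state or at one that the policy reaches from it. This is the nesting. Since $m=\infty$ is allowed, the same argument handles the intersection. The whole proof is in Appendices~\ref{app:stat}--\ref{app:thm} and uses no result of \cite{koren} or \cite{kumar}.

\section{Preliminaries}

We work in the setting of \cite{koren}. A Markov Decision Process (MDP) consists of finite state and action sets $\St$ and $\A$, a transition kernel $P$, a reward $R\in\R^{\St\times\A}$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\mu$ whose support is arbitrary. A policy $\pi$ assigns a distribution $\pi_s=\pi(\cdot|s)$ over actions to each state. Averaging $P$ and $R$ over these distributions gives the transition matrix $P^\pi$ and the reward vector $R^\pi$. Inequalities between vectors are entrywise. The matrix
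\[
N:=(I-\gamma P^\pi)^{-1}=\sum_{t\ge0}(\gamma P^\pi)^t
\]
has nonnegative entries. The value, Q-value, return and occupancy measure (a row vector) of $\pi$ are
\[
v^\pi=NR^\pi,\qquad Q^\pi=R+\gamma Pv^\pi,\qquad J^\pi=\mu^\top v^\pi,\qquad d^\pi=\mu^\top N .
\]
The Bellman operator is
\[
(TQ)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').
\]
We use the textbook theorem on value iteration \cite[Chapter 6]{puterman}. The operator $T$ is monotone and is a $\gamma$-contraction in the maximum norm, so $T^mQ$ converges to its unique fixed point $Q^*$ for every $Q$. The vector $v^*(s)=\max_aQ^*(s,a)$ is the value of some policy and dominates the value of every policy. In particular, $J^*:=\max_\pi J^\pi=\mu^\top v^*$.

\section{Method}

PGTS with depth $m\ge0$ and step size $\eta>0$ performs the update
\begin{equation}\label{eq:pgts}
\pi_s\ \longleftarrow\ \proj\bigl[\pi_s+\eta\, d^\pi(s)\,(T^mQ^\pi)(s,\cdot)\bigr],\qquad s\in\St,
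\end{equation}
where $\proj$ is the Euclidean projection onto the probability simplex. Depth $0$ is ordinary projected PG. Let $\Pi^m$ be the set of policies that \eqref{eq:pgts} leaves unchanged. Lemma~\ref{lem:stat} below shows that this set does not depend on $\eta$.

Fix a policy $\pi$, which we suppress from the notation. Put $Q_m=T^mQ^\pi$ and $Q_\infty=Q^*$. With the convention $\infty+1=\infty$, we have $TQ_m=Q_{m+1}$ for all $0\le m\le\infty$. For these $m$, define
\[
w_m(s)=\max_aQ_m(s,a),\qquad u_m(s)=\innorm{\pi_s,Q_m(s,\cdot)},\qquad g_m=w_m-u_m\ge0 .
\]
We call $g_m$ the \emph{greedy gap} at depth $m$. The nesting would be immediate if the gap, or its average $d^\pi g_m$, increased with $m$. The next example shows that neither need do so. It serves only as motivation.

\begin{example}[Exit MDP]\label{ex:exit}
Let $\gamma>0$ and $L\ge1$. The states are $s_0,\dots,s_{L+1}$, the process starts at $s_0$, and $s_{L+1}$ is absorbing with zero reward. At $s_t$ with $t\le L$, the action `right' pays $0$ and leads to $s_{t+1}$, while `exit' pays $\gamma^{L-t}$ and leads to $s_{L+1}$. Let $\pi$ always play `right', so that $v^\pi=0$.
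\end{example}

Here $g_0(s_t)=\gamma^{L-t}$ for all $t\le L$. A search of depth $1$ sees that exiting one step later is just as good, so $g_1$ vanishes everywhere except at $s_L$, where it equals $1$. Hence $d^\pi g_0=(L+1)\gamma^L$, while $d^\pi g_1=\gamma^L$. Deeper search can therefore postpone an objection along the trajectory. Our proof consists in showing that it cannot erase one.

\section{Stationary Points of PGTS}

We first express stationarity through the gap, then compare gaps across depths, and finally deduce the theorem.

\paragraph{Stationarity means zero gap on visited states.}
The first lemma is the usual fixed-point criterion for a projection. It corresponds to \cite[Lemma 1]{koren}. At depth $0$, the link between local optimality and the occupancy-weighted gap goes back to Scherrer and Geist \cite{scherrer}.

\begin{lemma}[Stationarity]\label{lem:stat}
For every finite $m\ge0$ and every $\eta>0$, we have $\pi\in\Pi^m$ if and only if $d^\pi g_m=0$.
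\end{lemma}

The step size $\eta=\infty$, also allowed in \cite{koren}, stands for a greedy update at the visited states. In that case the criterion holds by definition, so everything below covers it too.

\paragraph{Deeper gaps control shallower ones.}
The second lemma does not assume that $\pi$ is stationary, and it holds at all states.

\begin{lemma}[Gap comparison]\label{lem:gap}
For every policy $\pi$ and all $0\le k\le m\le\infty$,
\[
g_k\ \le\ w_m-v^\pi\ \le\ Ng_m .
\]
For $m=\infty$ the second inequality is an equality.
\end{lemma}

The lemma is tight, since $g_0=Ng_1$ in Example~\ref{ex:exit}. Its second inequality is the multi-step policy improvement estimate that underlies the proofs of \cite[Lemma 1]{efroni} and \cite[Lemma 2]{koren}, with the error term kept. Its equality case is a form of the performance difference lemma \cite{kakade}. Our contribution is the observation that keeping the error term lets one gap bound another, and that this suffices for the entire theorem.

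\begin{theorem}[{Koren et al.\ \cite[Theorem 1]{koren}}]\label{thm:main}
For every $m\ge1$ we have $\Pi^m\subseteq\Pi^{m-1}$. Moreover,
\[
\bigcap_{m=0}^\infty\Pi^m=\argmax_\pi J^\pi .
\]
\end{theorem}

Table~\ref{tb:compare} lists the steps that the new proof removes. Note also that a maximizer of $J^\pi$ may act badly at states it never visits, so it need not satisfy $Q^\pi=Q^*$. The direct proof of \cite[Proposition 1]{koren} uses that equality, whereas the argument here applies to every maximizer.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.22\linewidth}p{0.44\linewidth}p{0.26\linewidth}@{}}
\toprule
Claim & Proof in \cite{koren} & Proof here\\
\midrule
$\Pi^m\subseteq\Pi^{m-1}$ &
An optimality equation, proved necessary by unrolling the chain restricted to visited states, and sufficient by expanding $T^m$ over sequences of policies. A second expansion lowers the depth. &
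Multiply Lemma~\ref{lem:gap} by $d^\pi$.\\
\addlinespace
Optimal policies lie in every $\Pi^m$ &
A separate proposition. &
The same step, with $m=\infty$.\\
\addlinespace
Policies in every $\Pi^m$ are optimal &
The convergence theorem of \cite{kumar} for infinite depth and step size. &
Let $m\to\infty$ in $d^\pi g_m=0$.\\
\bottomrule
\end{tabular}
\caption{The two proofs after their shared first step, Lemma~\ref{lem:stat}.}
\label{tb:compare}
\end{table}

\paragraph{A finite depth is enough.}
Koren et al.\ ask whether some finite depth removes all suboptimal stationary policies, and what depth guarantees a given accuracy. Both questions are answered by combining the lemmas with the standard contraction and action-gap arguments of dynamic programming (see \cite{puterman,farahmand}). Put
\[
\epsilon_m=\frac{\gamma^{m+1}}{1-\gamma}\,(\max R-\min R),
\]
and let $\Delta$ be the smallest positive value of $v^*(s)-Q^*(s,a)$, with $\Delta=\infty$ if there is none.

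\begin{corollary}[Finite depth]\label{cor:finite}
For every finite $m$, every policy satisfies $J^*-J^\pi\le d^\pi g_m+\epsilon_m$. In particular, every policy in $\Pi^m$ is $\epsilon_m$-optimal. If $\epsilon_m<\Delta$, then $\Pi^m=\argmax_\pi J^\pi$.
\end{corollary}

\section{Conclusion}

The nesting of the PGTS stationary sets and the description of their intersection both follow from one comparison between greedy gaps. That comparison uses only the monotonicity of value iteration started at $Q^\pi$ and the linear equation defining $v^\pi$. Our results concern fixed points. They do not address whether, or how fast, the iterates of finite-depth PGTS converge. Since Corollary~\ref{cor:finite} applies to arbitrary policies, a bound on $d^\pi g_m$ along the iterates would give a bound on their return.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
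\begin{proof}
For $x,y$ in the simplex and $z\in\R^{\A}$, the squared distance from $x+z$ to $x+t(y-x)$ is convex in $t\in[0,1]$, with slope $-2\innorm{z,y-x}$ at $t=0$. So $x=\proj[x+z]$ exactly when $\innorm{z,y-x}\le0$ for all $y$, that is, when $\max_az(a)=\innorm{z,x}$. Taking $x=\pi_s$ and $z=\eta\,d^\pi(s)Q_m(s,\cdot)$, the update fixes $\pi_s$ exactly when $d^\pi(s)g_m(s)=0$. These terms are nonnegative, so they all vanish exactly when their sum $d^\pi g_m$ does.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
Since $v^\pi=u_0\le w_0$, we have $Q_0=R+\gamma Pu_0\le R+\gamma Pw_0=Q_1$. As $T$ is monotone, $Q_m$ increases to $Q_\infty$. Hence $w_m$ and $u_m$ are nondecreasing in $m$, and
\[
g_k\;=\;w_k-u_k\;\le\;w_m-v^\pi\;=\;N(w_m-u_{m+1})\;\le\;N(w_m-u_m)\;=\;Ng_m .
\]
The middle equality holds because $u_{m+1}=R^\pi+\gamma P^\pi w_m$, so that $w_m-u_{m+1}=N^{-1}w_m-R^\pi$. For $m=\infty$ we have $u_{m+1}=u_m$, so the second inequality is an equality.
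\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\begin{proof}
Let $k\le m\le\infty$, and suppose that $d^\pi g_m=\sum_{t\ge0}\mu^\top(\gamma P^\pi)^tg_m$ is zero. Its terms are nonnegative, so each is zero. Lemma~\ref{lem:gap} then gives
\begin{equation}\label{eq:down}
0\;\le\;d^\pi g_k\;\le\;\mu^\top N^2g_m\;=\;\sum_{t\ge0}(t+1)\,\mu^\top(\gamma P^\pi)^tg_m\;=\;0 .
\end{equation}
By Lemma~\ref{lem:stat}, this proves $\Pi^m\subseteq\Pi^{m-1}$.

Since $w_\infty=v^*$, the equality case of Lemma~\ref{lem:gap} and the convergence $Q_m\to Q_\infty$ give
\[
J^*-J^\pi\;=\;d^\pi g_\infty\;=\;\lim_{m\to\infty}d^\pi g_m .
\]
If $\pi$ lies in every $\Pi^m$, the limit is zero, so $J^\pi=J^*$. Conversely, if $J^\pi=J^*$, then $d^\pi g_\infty=0$, and \eqref{eq:down} with $m=\infty$ puts $\pi$ in every $\Pi^k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}
\begin{proof}
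The value of every policy lies between $\min R/(1-\gamma)$ and $\max R/(1-\gamma)$, and $Q^*-Q^\pi=\gamma P(v^*-v^\pi)$. Contraction therefore gives $\norm{Q^*-Q_m}_\infty\le\epsilon_m$, and so $w_m\ge v^*-\epsilon_m$ at every state. By Lemma~\ref{lem:gap},
\[
J^*-J^\pi-\epsilon_m\;\le\;\mu^\top(w_m-v^\pi)\;\le\;d^\pi g_m ,
\]
and the right side is zero for $\pi\in\Pi^m$.

Now let $\epsilon_m<\Delta$ and $\pi\in\Pi^m$. If $d^\pi(s)\pi(a|s)>0$, then $g_m(s)=0$ forces $a$ to maximize $Q_m(s,\cdot)$, so
\[
Q^*(s,a)\;\ge\;Q_m(s,a)\;=\;w_m(s)\;>\;v^*(s)-\Delta .
\]
The definition of $\Delta$ gives $Q^*(s,a)=v^*(s)$ for all such pairs. Hence $J^*-J^\pi=d^\pi g_\infty=0$. The reverse inclusion is part of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
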